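# A SHORT PROOF OF QUADRATIC CONVERGENCE FOR THE DIRECTIONAL NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Levin and Ben-Israel on the Newton method along the gradient for one equation $F(\mathbf x)=0$ in $n$ unknowns. The assumptions are theirs: a bound on $F''$ in a ball, and a strict Kantorovich condition at its center. The proof uses no majorizing sequence. It attaches to each point a radius, determined by the residual, that drops in each iteration by at least the length of the step. Their companion theorem on systems of equations is also proved, and its assumptions are shown to be inconsistent.

*Mathematics Subject Classification.* Primary 65H05, 65H10; Secondary 49M15.
*Key words and phrases.* Directional Newton method, Kantorovich theorem, Quadratic convergence.

## 1. Introduction

Suppose a solution is sought of

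$$F(\mathbf x)=0,\qquad\text{where } F:\mathbb R^n\to\mathbb R. \tag{1}$$

The **directional Newton method** along the gradient, see e.g. [8], moves from $\mathbf x$ to the nearest zero of the linearization of $F$ at $\mathbf x$,

$$\mathbf x^+:=\mathbf x-\frac{F(\mathbf x)}{\|\nabla F(\mathbf x)\|^2}\,\nabla F(\mathbf x),\qquad \mathbf x^{k+1}:=(\mathbf x^k)^+,\quad k=0,1,\dots \tag{2}$$

Levin and Ben-Israel [9, Theorem 1] proved that (2) converges quadratically under conditions of Kantorovich type. For an analysis under weaker conditions, which are not considered here, see [1].

The proof in [9] follows the majorant method, see e.g. [10]. It runs the scalar Newton method on a quadratic polynomial, compares the two iterations by an induction on three inequalities, and quotes the rate of the scalar iteration. For the classical Newton method there are simplified proofs, by telescopic majorizing series [2], and by the invariant sets of Ferreira and Svaiter [4]. The argument of [4], the closest to ours, still needs the scalar Newton map, the convergence of its orbit, and a lemma comparing the two maps. Its quadratic estimate uses the inverse of the derivative, which (1) lacks if $n>1$.

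We dispense with the scalar iteration. A radius $r(\mathbf x)\ge0$ is defined directly from $|F(\mathbf x)|$, and the induction carries a single inequality,

$$\|\mathbf x^+-\mathbf x\|+r(\mathbf x^+)\le r(\mathbf x). \tag{3}$$

Thus the balls of radius $r(\mathbf x^k)$ around the iterates are nested. The location of the iterates, their convergence and the rate are then read off in a few lines.

Several ingredients are known. Nested balls go back to Kantorovich [6]. The polynomial $\psi$ below is his majorant, written from its smaller root, and our admissible points form essentially the invariant set of [4]. Inequalities of the form (3) are those of Caristi [3], and bounding the length of a path by a function of the residual is familiar from gradient flows [7]. A square root expression like (8) occurs, as a function of the step length, in the nondiscrete induction of Pták and Potra [12], [11]. The simplification here consists in taking the radius to be a function of the residual, and expanding $\psi$ by the *actual* step length, so that no comparison sequence has to be built or analyzed.

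Theorem 1, in § 2, is the convergence theorem of [9], with an explicit estimate of each error by the square of the previous one. In § 3 we prove the second theorem of [9], on systems of equations, and show that its assumptions can never be met. Two examples are given in § 4.

## 2. Convergence of the Method (2)

Vector norms are Euclidean, and matrix norms are the induced ones. Throughout, $\mathbf x^0\in\mathbb R^n$ and the constants $M,B>0$, $C\ge0$ are given, with $MB^2C<\frac12$, and

$$\delta:=\frac{\sqrt{1-2MB^2C}}{B}>0,\qquad R:=\frac{1-\sqrt{1-2MB^2C}}{MB},\qquad X_0:=\{\mathbf x:\|\mathbf x-\mathbf x^0\|\le R\}. \tag{4}$$

The function $F:\mathbb R^n\to\mathbb R$ is assumed twice differentiable, with

$$\|F''(\mathbf x)\|\le M\ \text{ for }\mathbf x\in X_0,\qquad |F(\mathbf x^0)|\le C,\qquad \|\nabla F(\mathbf x^0)\|\ge\frac1B. \tag{5}$$

Since $X_0$ is convex, the mean value theorem and Taylor's formula give, for $\mathbf x,\mathbf y\in X_0$,

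$$\|\nabla F(\mathbf x)\|\ge\frac1B-M\|\mathbf x-\mathbf x^0\|, \tag{6a}$$

$$|F(\mathbf y)-F(\mathbf x)-\nabla F(\mathbf x)\cdot(\mathbf y-\mathbf x)|\le\frac M2\|\mathbf y-\mathbf x\|^2. \tag{6b}$$

Let $\psi(t):=\delta t+\frac M2t^2$, an increasing bijection of $[0,\infty)$. By (4),

$$\delta+MR=\frac1B,\qquad \psi(R)=\frac{(\delta+MR)^2-\delta^2}{2M}=C. \tag{7}$$

**Definition 1.** The **radius** of $\mathbf x$ is the number $r(\mathbf x)\ge0$ with $\psi(r(\mathbf x))=|F(\mathbf x)|$, that is,

$$r(\mathbf x)=\frac{\sqrt{\delta^2+2M|F(\mathbf x)|}-\delta}{M}. \tag{8}$$

The point $\mathbf x$ is **admissible** if $\|\mathbf x-\mathbf x^0\|+r(\mathbf x)\le R$.

**Lemma 1.** If $\mathbf x$ is admissible, then $\mathbf x^+$ is defined, satisfies (3), and is admissible.

*Proof.* Write $r:=r(\mathbf x)$. By (6a) and (7),

$$\|\nabla F(\mathbf x)\|\ge\frac1B-M(R-r)=\delta+Mr>0. \tag{9}$$

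So $\mathbf x^+$ is defined, and the step length $s:=\|\mathbf x^+-\mathbf x\|=\psi(r)/\|\nabla F(\mathbf x)\|$ satisfies

$$(\delta+Mr)\,s\le\psi(r)\le(\delta+Mr)\,r. \tag{10}$$

Hence $s\le r$, and $\mathbf x^+\in X_0$. The linearization of $F$ at $\mathbf x$ vanishes at $\mathbf x^+$, so (6b) and (10) give

$$|F(\mathbf x^+)|\le\frac M2s^2\le\psi(r)-(\delta+Mr)\,s+\frac M2s^2=\psi(r-s). \tag{11}$$

Therefore $r(\mathbf x^+)\le r-s$, which is (3). By (3) and the triangle inequality, $\mathbf x^+$ is admissible. □

**Theorem 1.** Let $F$ be twice differentiable and satisfy (5), where $MB^2C<\frac12$ and $\delta,R,X_0$ are as in (4). Then:

(a) The iterates (2) are defined and remain in $X_0$.

(b) They converge to a point $\mathbf x^*\in X_0$ with $F(\mathbf x^*)=0$.

(c) The convergence is quadratic:

$$\|\mathbf x^{k+1}-\mathbf x^*\|\le\frac{9M}{8\delta}\,\|\mathbf x^k-\mathbf x^*\|^2,\qquad k=0,1,\dots$$

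*Proof.* Write $r_k:=r(\mathbf x^k)$, $s_k:=\|\mathbf x^{k+1}-\mathbf x^k\|$ and $g_k:=\|\nabla F(\mathbf x^k)\|$.

*Proof of (a):* The point $\mathbf x^0$ is admissible, because $|F(\mathbf x^0)|\le C=\psi(R)$. By Lemma 1, so is every iterate.

*Proof of (b):* Summing (3) gives $\sum_{j\ge k}s_j\le r_k$. Hence the iterates have a limit $\mathbf x^*\in X_0$, and $e_k:=\|\mathbf x^k-\mathbf x^*\|\le r_k$. By (11), $|F(\mathbf x^{k+1})|\le\frac M2s_k^2\to0$, so $F(\mathbf x^*)=0$.

*Proof of (c):* By (9), $Me_k\le Mr_k\le g_k$. So (6b), with $\mathbf x=\mathbf x^k$ and $\mathbf y=\mathbf x^*$, gives

$$s_k=\frac{|F(\mathbf x^k)|}{g_k}\le e_k+\frac{Me_k^2}{2g_k}\le\frac32e_k.$$

Then, by (11),

$$\delta e_{k+1}\le\psi(r_{k+1})=|F(\mathbf x^{k+1})|\le\frac M2s_k^2\le\frac{9M}8e_k^2.\qquad\square$$

**Remark 1.** In [9] the quadratic rate is expressed by a doubly exponential bound on the steps. Such a bound follows from (c). It can also be had with the classical constants of [5], as follows. In Lemma 1 put $\sigma:=\psi(r)/(\delta+Mr)$. Then $s\le\sigma\le r$ by (10), so $|F(\mathbf x^+)|\le\frac M2\sigma^2=\psi(r-\sigma)$, and

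$$r(\mathbf x^+)\le r-\sigma=\frac{Mr^2}{2(\delta+Mr)}.$$

In terms of $u_k:=Mr_k/(Mr_k+2\delta)$ this reads $u_{k+1}\le u_k^2$. Since $r_0\le R$, we obtain

$$\max\{s_k,e_k\}\le r_k\le\frac{2\delta}{M}\,\frac{q^{2^k}}{1-q^{2^k}},\qquad q:=\frac{MR}{MR+2\delta}<1.$$

## 3. Application to systems of equations

In [9] a system $f_i(\mathbf x)=0$, $i\in\overline{1,m}$, is reduced to (1) by taking

$$F(\mathbf x):=\sum_{i=1}^m h_i(f_i(\mathbf x)),\qquad h_i(t):=\sqrt{t^2+\theta_i^2}-\theta_i,\quad\theta_i\ge0. \tag{12}$$

The assumptions of [9, Theorem 2] are that the $f_i:\mathbb R^n\to\mathbb R$ are twice differentiable and that, with constants as in (4),

$$\|f_i''(\mathbf x)\|\le\frac M{2m},\qquad\|\nabla f_i(\mathbf x)\|^2\le\frac M{2m}\,\theta_i,\qquad\mathbf x\in X_0,\ i\in\overline{1,m}, \tag{13a}$$

$$F(\mathbf x^0)\le C,\qquad\Big\|\sum_{i=1}^m h_i'(f_i(\mathbf x^0))\,\nabla f_i(\mathbf x^0)\Big\|\ge\frac1B. \tag{13b}$$

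If $\theta_i=0$, then (13a) forces $\nabla f_i=\mathbf 0$ on $X_0$. The $i$th term in the sum (13b) is then read as zero, and the $i$th term of (12) is constant on $X_0$. We replace the latter by this nonnegative constant on all of $\mathbb R^n$, which leaves $F$ unchanged on $X_0$.

**Theorem 2.** Under (13a)–(13b), the function (12), with the above convention for $\theta_i=0$, satisfies the assumptions of Theorem 1 with the same $M,B,C,R,X_0$.

*Proof.* For $\theta_i>0$ the function $h_i$ is smooth, with $|h_i'|\le1$ and $0<h_i''(t)=\theta_i^2(t^2+\theta_i^2)^{-3/2}\le1/\theta_i$. So $F$ is twice differentiable, and on $X_0$,

$$\|F''\|=\Big\|\sum_{\theta_i>0}\big(h_i'(f_i)\,f_i''+h_i''(f_i)\,\nabla f_i\nabla f_i^T\big)\Big\|\le m\Big(\frac M{2m}+\frac M{2m}\Big)=M.$$

As $F\ge0$, the other two conditions in (5) are exactly (13b). □

This implication is correct, but it has no instances.

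**Proposition 1.** No nonnegative function satisfies the assumptions of Theorem 1. In particular, if $MB^2C<\frac12$, no system satisfies (13a)–(13b).

*Proof.* If $F\ge0$, the zero $\mathbf x^*$ of Theorem 1 minimizes $F$ on $\mathbb R^n$, so $\nabla F(\mathbf x^*)=\mathbf 0$. But (6a) and (7) give $\|\nabla F(\mathbf x^*)\|\ge\delta>0$. The second statement follows by Theorem 2. □

Consequently [9, Theorem 2] holds also as worded there, without our convention. It cannot, however, be used to establish quadratic convergence of (2) for the function (12).

## 4. Examples

The first example shows that the assumptions of Theorem 1 can be met, and that $R$ cannot be reduced. The second shows that quadratic convergence can actually fail for (12) with fixed positive parameters.

**Example 1.** Let $n=1$, $x^0=0$ and

$$F(x):=\frac M2x^2-\frac xB+C=\psi(R-x).$$

Then (5) holds, and the only zero of $F$ in $X_0$ is the boundary point $R$. For $0\le x\le R$ we have $r(x)=R-x$ and $x\le x^+\le R$, so (3) is an equality at every step.

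**Example 2.** Let $m=n=1$, $f_1(x):=x$ and $\theta_1=\theta>0$. For the function (12) and $x\ne0$, the step (2) is

$$x^+=\frac{\theta}{\theta+\sqrt{x^2+\theta^2}}\;x.$$

From any $x^0\neq0$ the iterates are nonzero and tend to $0$, with $x^{k+1}/x^k\to\frac12$. The convergence is only linear.
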